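# Minimax efficiency of stratified Monte Carlo quadrature for continuous random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified Monte Carlo quadrature is compared with all methods of integrating a random field from finitely many observations, including adaptive and nonlinear ones. The criterion is the largest mean squared error over the fields whose increments are bounded in quadratic mean by a given continuous pseudometric. The domain is a compact metric space with an atomless probability measure. For every pseudometric bounded by one, suitable strata give root mean squared error $\varepsilon\le1/2$ with at most $C\log(1/\varepsilon)$ times the least possible number of observations, where $C$ is an absolute constant. One partition suffices when the pseudometric comes from a random field; in general the partition is drawn at random. The logarithm is necessary, already for the class generated by one Gaussian process on the unit interval. The least number of observations is determined, within absolute constants, by average Kolmogorov widths. For anisotropic Hölder classes on $[0,1]^d$ and sufficiently large samples, we find the minimax error and the error of the best stratification up to factors independent of dimension and smoothness. In the isotropic case with exponent $\alpha$, stratification loses a factor of order $d^{\alpha/2}$.

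## 1 Introduction

Let $X(t)$, $t\in\mathcal D$, be a quadratic mean (q.m.) continuous random field whose integral is to be estimated from $N$ observations. The stratified Monte Carlo quadrature (sMCQ) of Haber (1966) divides $\mathcal D$ into $N$ strata and observes $X$ at one uniformly distributed point in each. Abramowicz and Seleznjev (2011) express its mean squared error (MSE) as an increasing functional of the incremental variance of $X$. A partition that is good for one field $Y$ is therefore at least as good for every field with smaller increments. They apply this to Hölder classes, where $Y$ is a fractional Brownian field, and note that the resulting rate cannot be improved. We ask whether this optimality is a general law. For an arbitrary q.m. continuous $Y$, can another method give the same guarantee, over all fields with smaller increments, with far fewer observations?

We show that the saving is at most a logarithmic factor, with an absolute constant. No local stationarity, regular variation or bound on the dimension is assumed, and singularities are allowed. We construct a process for which the logarithmic saving occurs at every small error level. The proof rests on a two-sided estimate of the minimax error in terms of widths. For the Hölder classes of Abramowicz and Seleznjev and large samples, this estimate shows that the minimax constant is bounded above and below independently of the dimension. The best constant for stratification, with strata of any shape, is unbounded.

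Optimal Monte Carlo rates for deterministic Hölder functions in a fixed dimension go back to Bakhvalov (1959); see Novak (1988), and Ritter (2000) for random functions. Brandolini et al. (2019) treat metric measure spaces that admit regular partitions. Corlay and Pagès (2015) relate the worst-case variance of stratified sampling to quantization. The closest general result known to us is due to Dereich, Müller-Gronbach and Ritter (2006). They bound the minimax error for deterministic Lipschitz functions from above by quantization errors and from below by their consecutive differences. These bounds match under regular polynomial decay, but not in general (see Remark 2). Wasilkowski (1994) bounds the integration error for a random field by $N^{-1/2}$ times an approximation error; Theorem 2 contains a converse for our classes. Dimension-explicit widths and Monte Carlo errors for Sobolev spaces are studied by Kühn, Sickel and Ullrich (2014) and Krieg (2019). Our lower bound builds on the Schur product technique of Vybíral (2020), surveyed by Krieg and Vybíral (2023). Other borrowed tools are credited where they are used.

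After fixing notation, we state the general theorems in Section 2 and then turn to high dimensions and to sharpness. Section 3 works out examples. All proofs are collected in Section 4.

### 1.1 Basic notation

Let $\mathcal D$ be a compact metric space with an atomless Borel probability measure $dt$, and let $|E|$ be the measure of $E\subset\mathcal D$. The main case is $[0,1]^d$ with Lebesgue measure. Random fields are real and measurable, have finite second moments, and may be defined on any probability space. We write $\|\xi\|=(\mathrm E\xi^2)^{1/2}$ and $I(X)=\int_{\mathcal D}X(t)\,dt$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

For a continuous pseudometric $\sigma$ on $\mathcal D$, we say that $X\in\mathcal C(\sigma)$ if
$$
\|X(t)-X(s)\|\le\sigma(s,t)\qquad\text{for all }s,t\in\mathcal D. \tag{1}
$$
We call $\sigma$ *canonical* if it equals $\sigma_Y(s,t):=\|Y(t)-Y(s)\|$ for a q.m. continuous field $Y$. A continuous map from $\mathcal D$ into a real Hilbert space has the same inner products as some centered Gaussian field. We therefore regard any such map satisfying (1) as a member of $\mathcal C(\sigma)$.

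**Example 1.** Let $\mathcal D=[0,1]^d$. Split $s\in\mathbb R^d$ into components $s^j\in\mathbb R^{l_j}$ according to $\mathbf l=(l_1,\dots,l_k)$, $\sum_j l_j=d$. For $\boldsymbol\alpha\in(0,2)^k$, put $\|s\|_{\boldsymbol\alpha}=\sum_j|s^j|^{\alpha_j}$, with Euclidean norms $|s^j|$. The fractional Brownian field $Y=B_{\boldsymbol\alpha,\mathbf l}$ has $\sigma_Y(s,t)^2=\|t-s\|_{\boldsymbol\alpha}$, and $\mathcal C(\sigma_Y)$ is the Hölder class $\mathcal C^{\boldsymbol\alpha}_{\mathbf l}(\mathcal D,1)$ of Abramowicz and Seleznjev. Classes with singularities arise from $Y=B\circ g$, where $B$ is a fractional Brownian motion and $g$ is, for instance, a power function or the Cantor function.

An *$N$-point method* $A$ chooses at most $N$ nodes successively. Each node is a measurable function of the values already observed and of an auxiliary random element independent of $X$. The output $A(X)$ is any measurable function of these data. The *minimax error* is
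$$
R_N:=\inf_A\ \sup_{X\in\mathcal C(\sigma)}e^2(X,A),\qquad e^2(X,A):=\mathrm E\,(I(X)-A(X))^2 .
$$

Let $\mathcal P$ be a finite partition of $\mathcal D$, up to a null set, into Borel sets of positive measure. Its sMCQ is $\sum_{E\in\mathcal P}|E|X(\eta_E)$, with independent points $\eta_E$ uniformly distributed in $E$. Adding the variances gives the formula of Abramowicz and Seleznjev,
$$
e^2(X,\mathcal P)=\frac12\sum_{E\in\mathcal P}\int_E\int_E\|X(t)-X(s)\|^2\,ds\,dt. \tag{2}
$$
Define $S_N$ in the same way as $R_N$, but allow only sMCQs whose partition is drawn at random from a finite list of partitions with at most $N$ strata. If $\sigma=\sigma_Y$, then (2) shows that the random draw is unnecessary, and $S_N=\inf_{\#\mathcal P\le N}e^2(Y,\mathcal P)$. The corresponding sample sizes are
$$
N_R(\varepsilon):=\min\{N\ge1:R_N\le\varepsilon^2\},\qquad N_S(\varepsilon):=\min\{N\ge1:S_N\le\varepsilon^2\}.
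$$

Finally, for $n\ge1$, the *average Kolmogorov widths* and the *quantization errors* are
$$
\delta_n(X):=\inf_{\dim V\le n}\int_{\mathcal D}\operatorname{dist}(X(t),V)\,dt,\qquad
\delta_n:=\sup_{X\in\mathcal C(\sigma)}\delta_n(X),
$$
$$
q_n:=\min_{a_1,\dots,a_n\in\mathcal D}\int_{\mathcal D}\min_i\sigma(t,a_i)\,dt .
$$
Here $V$ runs over linear subspaces of $L^2(\Omega)$. We write $\delta_n(\sigma)$ and $q_n(\sigma)$ when the pseudometric needs to be specified.

## 2 Results

Our main result compares stratification with all other methods.

**Theorem 1.** *There is an absolute constant $C$ such that for every continuous pseudometric $\sigma\le1$ and every $0<\varepsilon\le1/2$,*
$$
N_R(\varepsilon)\le N_S(\varepsilon)\le C\,N_R(\varepsilon)\log(1/\varepsilon). \tag{3}
$$
*If $\sigma$ is canonical, then a single partition with at most $C N_R(\varepsilon)\log(1/\varepsilon)$ strata has MSE at most $\varepsilon^2$ on all of $\mathcal C(\sigma)$.*

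In particular, stratification never loses a power of $N$.

**Corollary 1.** *Let $\sigma$ be a continuous pseudometric and $a>0$. If $R_N=\mathrm O(N^{-a})$, then $S_N=\mathrm O(N^{-a}\log^aN)$ as $N\to\infty$.*

Theorem 1 follows from the next three statements. The first determines the minimax sample size.

**Theorem 2.** *For every continuous pseudometric $\sigma$ and all positive integers $N,n,M$,*
$$
R_N\ge\frac{\delta_{2N}^2}{8(N+1)},\qquad R_{2n+M}\le\frac{2\delta_n^2}{M}. \tag{4}
$$
*The second inequality remains true if only linear, nonadaptive, unbiased methods are allowed. Consequently, for every $\varepsilon>0$,*
$$
\frac1{18}\,\Delta(\varepsilon)\le N_R(\varepsilon)\le3\,\Delta(\varepsilon),\qquad
\Delta(\varepsilon):=\min_{n\ge1}\Big(n+\frac{\delta_n^2}{\varepsilon^2}\Big). \tag{5}
$$

The second statement compares approximation by subspaces with approximation by finite sets.

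**Proposition 1.** *If $\sigma$ is canonical, then for all $n\ge1$,*
$$
\delta_n\le q_n,\qquad q_{24n}^2\le160\log(8n)\,\delta_n^2 . \tag{6}
$$

The third turns a finite set into a partition.

**Proposition 2.** *Let $\sigma\le1$, $0<\varepsilon\le1/2$ and $n\ge1$. There is a partition $\mathcal P$ with at most $4n\log_2(1/\varepsilon)+6q_n^2/\varepsilon^2$ strata such that $e^2(X,\mathcal P)\le\varepsilon^2$ for all $X\in\mathcal C(\sigma)$.*

**Remark 1.** Optimality refers to the class $\mathcal C(\sigma_Y)$. A quadrature designed for the single field $Y$ may be much more accurate on that field. Only observations are counted, and we make no claim about the cost of finding the partitions or the methods of Theorem 2. The constants are not optimized.

**Remark 2.** For canonical $\sigma$, inequalities (4) and (6) give
$$
R_N\ge\frac{q_{48N}^2}{2560\,N\log(16N)},\qquad N\ge1. \tag{7}
$$
Suppose that the quantization errors have order $(\log n)^{-1/2}$. The general bounds of Dereich, Müller-Gronbach and Ritter (2006, Remark 4) then place the MSE between $N^{-1}\log^{-3}N$, along a subsequence, and $N^{-1}\log^{-1}N$. Bound (7) has order $N^{-1}\log^{-2}N$ for all $N$, and Theorem 4 shows that this order is attained. Our lower bounds use the fact that the class contains random fields. They are not asserted for its deterministic members alone.

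### 2.1 High dimension and sharpness of the logarithm

For the Hölder classes of Example 1, define
$$
\rho:=\Big(\sum_{j=1}^k\frac{l_j}{\alpha_j}\Big)^{-1},\qquad
p_j:=\frac{\rho\,l_j}{\alpha_j},\qquad
\Theta:=\prod_{j=1}^k\Big(\frac{l_j^{\alpha_j/2}}{p_j}\Big)^{p_j}.
$$
Note that $\sum_jp_j=1$ and $d\rho<2$. The rate $N^{-1-\rho}$ for fixed parameters is known. The next theorem gives the dependence of the constants on all the parameters.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for every class $\mathcal C^{\boldsymbol\alpha}_{\mathbf l}([0,1]^d,1)$.*

*(i) $R_N\ge cN^{-1-\rho}$ for all $N\ge1$, and $R_N\le CN^{-1-\rho}$ for $N\ge8\cdot67^{1/\rho}$.*

*(ii) $S_N\ge(8\pi e^2)^{-1}\Theta N^{-1-\rho}$ for all $N\ge1$, and rectangular grids give $\limsup_{N\to\infty}N^{1+\rho}S_N\le\Theta/2$.*

Thus $S_N/R_N\asymp\Theta$ for all sufficiently large $N$. To obtain an unbounded ratio within one class, we let the effective dimension grow with $N$.

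Let $\varphi_1,\varphi_2,\dots:[0,1]\to[0,1]$ be continuous functions that are independent and uniformly distributed under Lebesgue measure. Following Steinhaus (1936), one can take $\varphi_1=x$ and $\varphi_{i+1}=\varphi_i\circ y$, where $(x,y)$ is the measure-preserving Peano curve. With independent standard Wiener processes $W_i$, put
$$
Y(t):=\sum_{i\ge1}i^{-1}W_i(\varphi_i(t)),\qquad t\in[0,1]. \tag{8}
$$
This Gaussian process is q.m. continuous, and $\sigma_{Y/2}\le1$.

**Theorem 4.** *For the class $\mathcal C(\sigma_Y)$ generated by (8) and all $N\ge2$,*
$$
\delta_N^2\asymp\frac1{\log^2N},\qquad q_N^2\asymp\frac1{\log N},\qquad
R_N\asymp\frac1{N\log^2N},\qquad S_N\asymp\frac1{N\log N}.
$$
*Hence $N_S(\varepsilon)\asymp N_R(\varepsilon)\log(1/\varepsilon)$ for $0<\varepsilon\le1/2$, and the logarithms in (3), (6) and (7) have the best possible order.*

## 3 Examples

The values below come from closed formulas; no simulation is involved. We write $a_\alpha=1/((1+\alpha)(2+\alpha))$.

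**Example 2.** In the isotropic case $k=1$, we have $\rho=\alpha/d$ and $\Theta=d^{\alpha/2}$. Let $\eta,\eta'$ be independent and uniform in $[0,1]^d$. By (2) and Jensen's inequality, $N=n^d$ cubic strata have worst-case MSE
$$
\tfrac12\,\mathrm E|\eta-\eta'|^\alpha\,N^{-1-\alpha/d}\le\tfrac12(d/6)^{\alpha/2}N^{-1-\alpha/d}.
$$
By Theorem 3, strata of other shapes improve this by at most an absolute factor. For $N\ge8\cdot67^{d/\alpha}$, general methods improve it by a factor of order $d^{\alpha/2}$.

**Example 3.** Let $\mathbf l=(1,\dots,1)$ and $\boldsymbol\alpha=(\alpha,\dots,\alpha)$. Then $\rho=\alpha/d$ and $\Theta=d$, and cubic strata have worst-case MSE $d\,a_\alpha N^{-1-\alpha/d}$. This class contains that of Example 2. Nevertheless, the two minimax errors agree within absolute factors for $N\ge8\cdot67^{d/\alpha}$. At the start of this range, for fixed $\alpha$, the factor $d$ is of order $\log N$.

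**Example 4.** Let $\boldsymbol\alpha=(3/2,1/2)$ and $\mathbf l=(2,1)$, as in Example 3 of Abramowicz and Seleznjev. Then $\rho=3/10$, $(p_1,p_2)=(2/5,3/5)$ and $\Theta\approx2.41$.

The weights $p_j$ also govern the allocation of grid points between components. If $\prod_jn_j^{l_j}=N$, the weighted arithmetic-geometric mean inequality gives
$$
\sum_jv_jn_j^{-\alpha_j}\ge N^{-\rho}\prod_j(v_j/p_j)^{p_j},
$$
with equality when the terms on the left are proportional to $p_j$. So the factor $k$ in Theorem 2 of the arXiv version of their paper should be $\prod_jp_j^{-p_j}$, with the allocation changed accordingly. Here this factor is about $1.96$ rather than $2$. Their rate is unaffected.

## 4 Proofs

We begin with four lemmas. A *linear rule* is a method $A(f)=\sum_iw_if(t_i)$ whose nodes and weights are random and independent of the integrand, with bounded weights and $\sum_iw_i=1$.

**Lemma 1.** *Let $\mathcal A$ be a family of linear rules and $\operatorname{co}\mathcal A$ the family of their finite mixtures. Then*
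$$
\inf_{A\in\operatorname{co}\mathcal A}\ \sup_{X\in\mathcal C(\sigma)}e^2(X,A)=\sup_{X\in\mathcal C(\sigma)}\ \inf_{A\in\mathcal A}e^2(X,A).
$$

*Proof.* Fix $t_0\in\mathcal D$. Replacing $X$ by $X-X(t_0)$ does not change the errors, so assume $X(t_0)=0$. The functions $K(s,t)=\mathrm EX(s)X(t)$ are then exactly the positive semidefinite kernels with
$$
K(t_0,t_0)=0,\qquad K(s,s)+K(t,t)-2K(s,t)\le\sigma(s,t)^2.
$$
They form a convex subset of $C(\mathcal D^2)$, which is compact by the Arzelà–Ascoli theorem. The MSE is linear and continuous in $K$, and affine under mixing. By the minimax theorem of Fan (1953), infimum and supremum can be interchanged for a function on a product of convex sets that is affine in each variable, provided that one set is compact and the function is continuous in that variable. ∎

For $z$ in a Hilbert space, let $\Phi(z)=z\otimes z/\|z\|$, with $\Phi(0)=0$. For a continuous Hilbert space valued map $Z$, put $\Sigma_Z=\int\Phi(Z(t))\,dt$. This operator is positive semidefinite. Its trace and Hilbert–Schmidt norm are given by
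$$
\operatorname{tr}\Sigma_Z=\int\|Z(t)\|\,dt,\qquad
\|\Sigma_Z\|_{HS}^2=\iint\frac{\langle Z(s),Z(t)\rangle^2}{\|Z(s)\|\,\|Z(t)\|}\,ds\,dt. \tag{9}
$$

**Lemma 2.** *If $\|\Sigma_Z\|_{HS}^2\le(\operatorname{tr}\Sigma_Z)^2/(4n)$, then $\delta_n(Z)\ge\frac12\operatorname{tr}\Sigma_Z$.*

*Proof.* For an orthogonal projection $P$ of rank at most $n$ and $z\ne0$,
$$
\|z-Pz\|\ge\|z-Pz\|^2/\|z\|=\|z\|-\operatorname{tr}P\Phi(z).
$$
Integrate with $z=Z(t)$ and use $\operatorname{tr}P\Sigma_Z\le\sqrt n\,\|\Sigma_Z\|_{HS}$. ∎

**Lemma 3.** *Let $X$ be q.m. continuous on $[0,1]^d$, $1\le d\le\infty$, with the product topology and measure. Suppose that $\|X(t)-X(s)\|^2\le c_i|t_i-s_i|^{\beta_i}$, with $\beta_i>0$, whenever $s$ and $t$ differ only in coordinate $i$. Let $\Lambda>0$ and $u_i>0$. If $n\ge e^{2\Lambda}\prod_i(1+2u_i)$, then*
$$
\delta_n(X)^2\le\frac1\Lambda\sum_ic_i\int_{u_i}^\infty\max(1,u)^{-\beta_i}\,\frac{du}u .
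$$

*Proof.* Expand $X=\sum_m\xi_m\phi_m$ in the orthonormal basis $\phi_m(t)=\prod_{i:\,m_i>0}\sqrt2\cos(\pi m_it_i)$. Here $m$ runs over finitely supported sequences of nonnegative integers, and $\xi_m\in L^2(\Omega)$.

Extend $X$ to an even, 2-periodic function of $t_i$. This preserves the assumed bound in that coordinate. Parseval's identity over a period gives
$$
\sum_m2(1-\cos\pi m_ih)\,\|\xi_m\|^2\le c_ih^{\beta_i},\qquad h>0.
$$
If $m_i\ge u$, the average of $2(1-\cos\pi m_ih)$ over $h\in[0,1/u]$ is at least $2(1-1/\pi)>1$. Since $m_i$ is an integer, it follows that
$$
\sum_{m:\,m_i\ge u}\|\xi_m\|^2\le c_i\max(1,u)^{-\beta_i},\qquad u>0. \tag{10}
$$
Define
$$
\omega(m)=\sum_i\log\max(1,m_i/u_i)=\sum_i\int_{u_i}^\infty\mathbf 1\{m_i\ge u\}\,\frac{du}u,
$$
and let $V$ be spanned by the $\xi_m$ with $\omega(m)\le\Lambda$. Since $\sum_{j\ge1}\min(1,u^2/j^2)\le2u$,
$$
\dim V\le e^{2\Lambda}\sum_me^{-2\omega(m)}\le e^{2\Lambda}\prod_i(1+2u_i)\le n.
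$$
Therefore
$$
\delta_n(X)^2\le\int\operatorname{dist}(X(t),V)^2\,dt\le\sum_{\omega(m)>\Lambda}\|\xi_m\|^2\le\frac1\Lambda\sum_m\omega(m)\|\xi_m\|^2,
$$
and (10) gives the assertion. ∎

**Lemma 4.** *Let $\sigma=\sigma_Y$ and $B,\gamma>0$. Suppose that $\int e^{-\lambda\sigma(s,t)^2}dt\le(B/\lambda)^{1/\gamma}$ for all $s\in\mathcal D$ and $\lambda>0$. Then $S_N\ge N^{-1-\gamma}/(2e\gamma B)$.*

*Proof.* Let $E$ be a stratum of measure $v$, and take $\lambda=eBv^{-\gamma}$. By Jensen's inequality,
$$
\exp\Big(-\frac\lambda v\int_E\sigma(s,t)^2dt\Big)\le\frac1v\Big(\frac B\lambda\Big)^{1/\gamma}=e^{-1/\gamma}.
$$
Thus $\int_E\sigma(s,t)^2dt\ge v^{1+\gamma}/(e\gamma B)$ for every $s$. Insert this in (2) with $X=Y$, and use the convexity bound $\sum_E|E|^{2+\gamma}\ge N^{-1-\gamma}$. ∎

*Proof of Theorem 1.* We use Theorem 2 and Propositions 1 and 2, which are proved independently below. The left inequality in (3) is immediate.

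Let $N=N_R(\varepsilon)$. By (2), any $n$ strata of equal measure give MSE at most $1/(2n)$. Hence $N\le\varepsilon^{-2}$, and $\log(16N)\le6\log(1/\varepsilon)$.

Fix $X\in\mathcal C(\sigma)$. Since $\mathcal C(\sigma_X)\subset\mathcal C(\sigma)$, Theorem 2 gives
$$
\delta_{2N}(\sigma_X)^2\le\delta_{2N}(\sigma)^2\le16N\varepsilon^2.
$$
Proposition 1, applied to $\sigma_X$, yields $q_{48N}(\sigma_X)^2\le2560\,N\varepsilon^2\log(16N)$. By Proposition 2, there is a partition with MSE at most $\varepsilon^2$ on $\mathcal C(\sigma_X)$ and with at most
$$
192\,N\log_2(1/\varepsilon)+15360\,N\log(16N)\le10^5N\log(1/\varepsilon)
$$
strata. If $\sigma=\sigma_Y$, take $X=Y$. In general, apply Lemma 1 to the family of all sMCQs with at most this number of strata. ∎

*Proof of Corollary 1.* By scaling, assume $\sigma\le1$. Let $R_N\le C_1N^{-a}$ for all $N$, and put $\varepsilon^2=C_2(N^{-1}\log N)^a$ with $C_2\ge1$. For large $N$,
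$$
N_R(\varepsilon)\le1+(C_1/C_2)^{1/a}N/\log N,\qquad\log(1/\varepsilon)\le(a/2)\log N.
$$
If $C_2$ is large enough, (3) gives $N_S(\varepsilon)\le N$ for all large $N$. ∎

*Proof of Theorem 2.* Steps 1 and 2 give the lower bound, and Steps 3 and 4 give the upper bound.

*Step 1: flattening the spectrum.* Let $X\in\mathcal C(\sigma)$. Its range is compact, so finite-dimensional orthogonal projections of $X$ approximate it uniformly. These projections belong to $\mathcal C(\sigma)$, and their widths converge to those of $X$. We may thus assume that $X$ takes values in a finite-dimensional space $H$, and that $\delta:=\delta_{2N}(X)>0$.

Put $\kappa=\delta/(2N)$. We construct $Z\in\mathcal C(\sigma)$, with values in $H$, such that
$$
\Sigma_Z\le\kappa\,\mathrm{Id},\qquad\operatorname{tr}\Sigma_Z\ge\delta. \tag{11}
$$
The construction is a constrained version of the determinant argument of Lewis (1978). Over the operators $T$ on $H$ with operator norm at most one, minimize
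$$
F(T)=\int\|TX(t)\|\,dt-\kappa\log|\det T| .
$$
By compactness and lower semicontinuity, the minimum is attained at an invertible $T$. Replacing $T$ by $(T^*T)^{1/2}$, we may take it symmetric and positive definite. Let $Z=TX$, which belongs to $\mathcal C(\sigma)$. Let $V$ be the span of the eigenvectors of $T$ with eigenvalues less than one.

For a unit vector $u$, put $T_h=(\mathrm{Id}-h\,u\otimes u)T$. By dominated convergence,
$$
\frac{d}{dh}F(T_h)\Big|_{h=0}=\kappa-\langle\Sigma_Zu,u\rangle .
$$
For $0\le h<1$, the operator $T_h$ is a contraction. The derivative is therefore nonnegative, which proves the first part of (11).

If $u\in V$, then $T_h$ is also a contraction for small negative $h$. Indeed, it is the identity on $V^\perp$, it preserves $V$, and $T|_V$ has norm less than one. Hence $\langle\Sigma_Zu,u\rangle=\kappa$ for all unit vectors $u\in V$, and $\operatorname{tr}\Sigma_Z\ge\kappa\dim V$. This proves the second part of (11) if $\dim V\ge2N$. Otherwise, we use $X(t)-Z(t)\in V$ to get
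$$
\delta\le\int\operatorname{dist}(X(t),V)\,dt\le\int\|Z(t)\|\,dt=\operatorname{tr}\Sigma_Z.
$$

*Step 2: a field that is hard to integrate.* Let $z,z'\in H$ have norms $a,b$, and write $\langle z,z'\rangle=ab\theta$ with $|\theta|\le1$. Then
$$
\|\Phi(z)-\Phi(z')\|_{HS}^2+(a-b)^2=2(a-b)^2+2ab(1-\theta^2)\le2(a-b)^2+4ab(1-\theta)=2\|z-z'\|^2 .
$$
Hence
$$
\Psi(t):=2^{-1/2}\big(\Phi(Z(t)),\ \operatorname{tr}\Phi(Z(t))\big)
$$
satisfies (1) as a map into the Euclidean space $(H\otimes H)\oplus\mathbb R$. With a standard Gaussian vector $g$ in this space, the field $W(t)=\langle g,\Psi(t)\rangle$ belongs to $\mathcal C(\sigma)$ and has continuous paths.

Take any nodes $t_1,\dots,t_N$ and real weights $w_i$. Put $G=\Sigma_Z-\sum_iw_i\Phi(Z(t_i))$, and let $P$ be the orthogonal projection onto the span of the $Z(t_i)$. By (11),
$$
\frac\delta2\le\operatorname{tr}\big((\mathrm{Id}-P)\Sigma_Z\big)=\operatorname{tr}G-\operatorname{tr}PG\le|\operatorname{tr}G|+\sqrt N\,\|G\|_{HS}.
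$$
This comparison of trace and rank is the mechanism behind the inequality of Vybíral (2020). The Cauchy–Schwarz inequality now gives
$$
\Big\|\int\Psi(t)\,dt-\sum_iw_i\Psi(t_i)\Big\|^2=\frac{\|G\|_{HS}^2+(\operatorname{tr}G)^2}2\ge\frac{\delta^2}{8(N+1)}. \tag{12}
$$

We pass to general methods by the usual Gaussian argument (Traub, Wasilkowski and Woźniakowski, 1988). Apply an $N$-point method to $W$, and fix its auxiliary random element. Let $P_j$ project onto the span of $\Psi(t_1),\dots,\Psi(t_j)$. By induction on $j$, the first $j$ observations determine $P_j$ and $P_jg$, and, conditionally on them, $g-P_jg$ is standard Gaussian in the orthogonal complement. The conditional variance of $I(W)$ given all observations is thus $\|(\mathrm{Id}-P_N)\int\Psi\,dt\|^2$. By (12), every method has MSE at least $\delta^2/(8(N+1))$ on $W$. Taking the supremum over $X$ proves the first inequality in (4).

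*Step 3: choosing interpolation nodes.* Fix $t_0\in\mathcal D$, a field $X\in\mathcal C(\sigma)$ with $X(t_0)=0$, and $\zeta>0$. Choose $V$ of dimension at most $n$ such that
$$
b(t):=\operatorname{dist}(X(t),V)+\zeta\qquad\text{satisfies}\qquad\beta:=\int b(t)\,dt\le\delta_n+2\zeta .
$$
Put $U=X/\sqrt b$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\int U\otimes U\,dt$. Then
$$
\sum_{j>n}\lambda_j\le\int\operatorname{dist}(U(t),V)^2dt\le\beta.
$$

We claim that there are $m=2n-1$ nodes $t_1,\dots,t_m$ such that the orthogonal projection $P$ onto the span of the $X(t_i)$ satisfies
$$
\int\|U(t)-PU(t)\|^2dt\le2\beta. \tag{13}
$$
This is the volume sampling bound of Deshpande et al. (2006) and Guruswami and Sinop (2012). We include the argument for a continuous parameter.

Let $E_m$ be the $m$-th elementary symmetric function of the $\lambda_j$. If $E_m=0$, then almost all values of $U$ lie in the span of fewer than $m$ of them, and (13) is clear. Otherwise, let $D_m(t_1,\dots,t_m)$ be the Gram determinant of the $U(t_i)$. The Cauchy–Binet formula gives $\int_{\mathcal D^m}D_m=m!\,E_m$, and
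$$
D_{m+1}(t_1,\dots,t_m,t)=D_m(t_1,\dots,t_m)\,\|U(t)-PU(t)\|^2 .
$$
If the nodes are drawn with density proportional to $D_m$, the left side of (13) therefore has mean $(m+1)E_{m+1}/E_m$. Every set of $m+1=2n$ indices contains at least $n$ indices larger than $n$, so $nE_{m+1}\le E_m\sum_{j>n}\lambda_j$. The mean is thus at most $2\beta$, which proves the claim.

*Step 4: the quadrature.* Write $PX(t)=\sum_ia_i(t)X(t_i)$ with continuous functions $a_i$, and put $Lf=\sum_if(t_i)a_i$. Let $\eta_1,\dots,\eta_M$ be independent with density $b/\beta$. We combine the control variate $Lf$ with importance sampling:
$$
Q(f)=I(Lf)+\frac\beta M\sum_{j=1}^M\frac{(f-Lf)(\eta_j)}{b(\eta_j)},\qquad A(f)=f(t_0)+Q(f-f(t_0)).
$$
Then $A$ is a linear rule with at most $2n+M$ nodes, and it is unbiased for every integrable function. By (13),
$$
e^2(X,A)\le\frac\beta M\int\frac{\|X(t)-PX(t)\|^2}{b(t)}\,dt\le\frac{2\beta^2}M .
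$$
The condition $X(t_0)=0$ is no restriction, since $A$ is exact on constants. Let $\zeta\to0$, and apply Lemma 1 to the family of unbiased linear rules with at most $2n+M$ nodes. This proves the second inequality in (4).

Finally, taking $M=\max(1,\lceil2\delta_n^2/\varepsilon^2\rceil)$ gives $N_R(\varepsilon)\le3(n+\delta_n^2/\varepsilon^2)$ for every $n$. Conversely, for $N=N_R(\varepsilon)$,
$$
\Delta(\varepsilon)\le2N+\delta_{2N}^2/\varepsilon^2\le2N+8(N+1)\le18N.
$$
This proves (5). ∎

*Proof of Proposition 1.* Taking for $V$ the span of $X(a_1),\dots,X(a_n)$ shows that $\delta_n\le q_n$.

For the second inequality, fix $\kappa>0$ and define $r(t)>0$ by
$$
\int(r(t)-\sigma(t,s))_+\,ds=\kappa. \tag{14}
$$
These are the radii introduced by Mettu and Plaxton (2003) for facility location; see also Bădoiu et al. (2005). The left side of (14) is continuous and unbounded in $r(t)$, and strictly increasing where it is positive. So $r(t)$ is well defined, and the triangle inequality gives $|r(s)-r(t)|\le\sigma(s,t)$. Put $\bar r=\int r(t)\,dt$.

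*Step 1: a quantizer.* Choose $a_1,a_2,\dots$ successively, where $a_j$ minimizes $r$ over the compact set
$$
\{t:\sigma(t,a_i)\ge2r(t)\text{ for all }i<j\}.
$$
Stop when this set is empty. The numbers $r(a_j)$ are nondecreasing, so the balls $\{t:\sigma(t,a_j)<r(a_j)\}$ are disjoint. Since $r(t)\ge r(a_j)-\sigma(t,a_j)$, the integral of $r$ over each ball is at least $\kappa$. The procedure therefore selects at most $\bar r/\kappa$ points, and
$$
\int\min_j\sigma(t,a_j)\,dt\le2\bar r. \tag{15}
$$

*Step 2: a field with correlation length proportional to $r(t)$.* Let $\nu=\log(8n)/\log(5/4)$. Then $\nu\ge1$ and $2\nu+1\le10\log(8n)$. Put
$$
\psi(s,t)=\frac{2r(s)r(t)}{r(s)^2+r(t)^2+\sigma(s,t)^2}\in(0,1],\qquad K(s,t)=\frac{r(s)r(t)\,\psi(s,t)^\nu}{2\nu+1}.
$$
The function $\psi^\nu$ is a known positive definite kernel of hyperbolic geometry (cf. Faraut and Harzallah, 1974). Directly,
$$
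\big(r(s)^2+r(t)^2+\sigma(s,t)^2\big)^{-\nu}=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-ur(s)^2}e^{-ur(t)^2}e^{-u\sigma(s,t)^2}\,du .
$$
Moreover, $e^{-u\sigma(s,t)^2}=\mathrm E\cos\big(\sqrt{2u}\,(Y(s)-Y(t))\big)$ for a centered Gaussian field with $\sigma_Y=\sigma$. Thus $K$ is positive semidefinite, and it is the covariance of a field $Z$.

Using $1-\psi^\nu\le\nu(1-\psi)$, we obtain
$$
\begin{aligned}
(2\nu+1)\|Z(t)-Z(s)\|^2&=(r(s)-r(t))^2+2r(s)r(t)(1-\psi^\nu)\\
&\le\sigma^2+\nu\psi\big((r(s)-r(t))^2+\sigma^2\big)\le(2\nu+1)\sigma^2,
\end{aligned}
$$
where $\sigma$ and $\psi$ are evaluated at $(s,t)$. Hence $Z\in\mathcal C(\sigma)$.

Fix $s$. If $\sigma(s,t)\ge r(s)/2$, then $\psi(s,t)^2\le4/5$, and so $\psi(s,t)^{2\nu}\le1/(8n)$. By (14), the remaining points $t$ form a set of measure at most $2\kappa/r(s)$, and on this set $r(t)\le3r(s)/2$. Consequently
$$
\int r(t)\psi(s,t)^{2\nu}dt\le\frac{\bar r}{8n}+3\kappa .
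$$
By (9),
$$
\operatorname{tr}\Sigma_Z=\frac{\bar r}{\sqrt{2\nu+1}},\qquad
\frac{\|\Sigma_Z\|_{HS}^2}{(\operatorname{tr}\Sigma_Z)^2}\le\frac1{8n}+\frac{3\kappa}{\bar r}.
$$
If $\bar r\ge24n\kappa$, Lemma 2 therefore gives $\bar r\le r_0:=2\sqrt{2\nu+1}\,\delta_n$.

*Step 3: choice of $\kappa$.* Take any $\kappa>r_0/(24n)$. By Step 2, we must have $\bar r<24n\kappa$. Step 1 then uses fewer than $24n$ points, and (15) gives $q_{24n}\le48n\kappa$. Letting $\kappa$ decrease to $r_0/(24n)$, we get $q_{24n}^2\le4r_0^2\le160\log(8n)\,\delta_n^2$. ∎

*Proof of Proposition 2.* Let $a_1,\dots,a_n$ attain $q=q_n$. Put $u(t)=\min_i\sigma(t,a_i)$, and divide $\mathcal D$ into the corresponding Voronoi cells. Suppose that a stratum $E$ lies in the cell of $a_i$ and that $u\le b$ on $E$. Its contribution to (2) is then at most
$$
|E|\int_E\|X(t)-X(a_i)\|^2dt\le|E|^2b^2. \tag{16}
$$
If $q=0$, the cells themselves give zero error. Assume $q>0$, and let $J=\lceil\log_2(2/\varepsilon)\rceil$.

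Split each cell into a core, where $u\le2^{-J}$, and $J$ layers, where $b/2<u\le b$ for $b=1,1/2,\dots,2^{1-J}$. Discard null sets. Each core is one stratum. By (16), the cores contribute at most $\varepsilon^2/4$ in total.

Let $\lambda=3\varepsilon^2/(8q)$. Since the measure is atomless, a layer $G$ with parameter $b$ can be split into $\lceil|G|b/\lambda\rceil$ strata of equal measure. By (16), they contribute at most $\lambda|G|b$. The sum of $|G|b$ over all layers is at most $2q$, so the layers contribute at most $3\varepsilon^2/4$.

The number of strata is at most $n(J+1)+2q/\lambda\le4n\log_2(1/\varepsilon)+6q^2/\varepsilon^2$. ∎

*Proof of Theorem 3.* (i) For $\tau>0$, put $h_j=\tau^{1/\alpha_j}$. Let $Z$ have covariance $\frac\tau2\exp(-\sum_jx_j^2)$, where $x_j=|t^j-s^j|/h_j$. Then
$$
\|Z(t)-Z(s)\|^2\le\tau\sum_j\min(1,x_j^2)\le\tau\sum_jx_j^{\alpha_j}=\|t-s\|_{\boldsymbol\alpha},
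$$
so $Z$ belongs to the class. By (9) and $d/2<1/\rho$,
$$
\operatorname{tr}\Sigma_Z=\sqrt{\tau/2},\qquad
\frac{\|\Sigma_Z\|_{HS}^2}{(\operatorname{tr}\Sigma_Z)^2}\le\Big(\frac\pi2\Big)^{d/2}\prod_jh_j^{l_j}\le\Big(\frac{\pi\tau}2\Big)^{1/\rho}.
$$
With $\tau=(2/\pi)(4n)^{-\rho}$, Lemma 2 gives
$$
\delta_n^2\ge\frac{(4n)^{-\rho}}{4\pi},\qquad n\ge1. \tag{17}
$$
Since $\rho<2$, the lower bound for $R_N$ follows from (4).

For the upper bound, let $n\ge67^{1/\rho}$ and $\tau=67n^{-\rho}\le1$. Put $\beta_i=\alpha_j$ when coordinate $i$ lies in component $j$, so that $\sum_i1/\beta_i=1/\rho$. Apply Lemma 3 with $c_i=1$, $u_i=\tau^{-1/\beta_i}\ge1$ and $\Lambda=1/\rho$. Its hypothesis holds because
$$
e^{2\Lambda}\prod_i(1+2u_i)\le e^{2/\rho}3^d\tau^{-1/\rho}\le(9e^2/\tau)^{1/\rho}\le n .
$$
Hence $\delta_n^2\le\rho\sum_i\tau/\beta_i=\tau$. For $N\ge8\cdot67^{1/\rho}$, take $n=\lfloor N/4\rfloor\ge N/8$ and $M=2n$ in (4). This gives $R_N\le67n^{-1-\rho}\le67\cdot8^3N^{-1-\rho}$.

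(ii) Let $v_l$ be the volume of the unit ball in $\mathbb R^l$. Then
$$
\int_{\mathbb R^d}e^{-\lambda\|t\|_{\boldsymbol\alpha}}dt=(B/\lambda)^{1/\rho},\qquad
B=\prod_jB_j^{p_j},\qquad B_j=\big(v_{l_j}\Gamma(1+l_j/\alpha_j)\big)^{\alpha_j/l_j}.
$$
We use $v_l\le(2\pi e/l)^{l/2}$, and $\Gamma(1+x)\le(2x)^x$ for $x\ge1/2$. These bounds give
$$
B_j\le\Big(\frac{2\pi e}{l_j}\Big)^{\alpha_j/2}\frac{2l_j}{\alpha_j}\le\frac{4\pi e}\rho\,\frac{p_j}{l_j^{\alpha_j/2}} .
$$
So $\rho B\le4\pi e/\Theta$, and Lemma 4 with $\gamma=\rho$ gives the lower bound.

For the upper bound, define $y_j>0$ by $l_j^{\alpha_j/2}y_j^{-\alpha_j}=p_j\Theta N^{-\rho}$. By the definition of $\Theta$, we have $\prod_jy_j^{l_j}=N$. Divide each coordinate of component $j$ into $n_j=\lfloor y_j\rfloor$ equal parts. The number $N'$ of strata satisfies $N'\le N$ and $N'\sim N$. By (2),
$$
S_N\le\frac1{2N'}\sum_jl_j^{\alpha_j/2}n_j^{-\alpha_j}\sim\frac\Theta2N^{-1-\rho}\qquad\text{as }N\to\infty.\qquad∎
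$$

*Proof of Theorem 4.* All four sequences are finite and nonincreasing, so it is enough to consider large $N$.

The map $\varphi=(\varphi_1,\varphi_2,\dots)$ sends Lebesgue measure to the product measure on $[0,1]^{\mathbb N}$. It is onto, because its image is compact and has full measure. We have
$$
\sigma_Y(s,t)=\tilde\sigma(\varphi(s),\varphi(t)),\qquad\tilde\sigma(x,y)^2:=\sum_ii^{-2}|x_i-y_i| .
$$
As Hilbert space valued maps, the members of $\mathcal C(\sigma_Y)$ are thus exactly the compositions $\tilde X\circ\varphi$ with $\tilde X\in\mathcal C(\tilde\sigma)$. In particular, the two classes have the same widths. Below, $D$ denotes a positive integer.

*Widths and minimax error.* Apply Lemma 3 with $c_i=i^{-2}$, $\beta_i=1$, $u_i=(D/i)^2$ and $\Lambda=D$. Euler's product for the hyperbolic sine gives
$$
e^{2D}\prod_i(1+2D^2/i^2)=e^{2D}\,\frac{\sinh(\sqrt2\pi D)}{\sqrt2\pi D}\le e^{7D}.
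$$
The function $x^{-2}(1+2\log(x/D))$ decreases on $[D,\infty)$ and has integral $3/D$ there. Hence, for $n\ge e^{7D}$,
$$
\delta_n^2\le\frac1D\Big(\sum_{i\le D}\frac1{D^2}+\sum_{i>D}\frac{1+2\log(i/D)}{i^2}\Big)\le\frac4{D^2}.
$$
For the converse, note that
$$
\tilde\sigma(x,y)^2\ge D^{-2}\sum_{i\le D}|x_i-y_i|. \tag{18}
$$
So $\mathcal C(\tilde\sigma)$ contains $D^{-1}$ times the Hölder class with $\boldsymbol\alpha=\mathbf l=(1,\dots,1)$ in the first $D$ coordinates. By (17), $\delta_n^2\ge(4n)^{-1/D}/(4\pi D^2)$.

Take $D=\lfloor(\log n)/7\rfloor$ in the upper bound and $D=\lceil\log n\rceil$ in the lower bound. We obtain $\delta_n\asymp1/\log n$, and Theorem 2 gives the order of $R_N$.

*Stratification and quantization.* By (18), $\int e^{-\lambda\sigma_Y(s,t)^2}dt\le(2D^2/\lambda)^D$. Lemma 4 gives $S_N\ge N^{-1-1/D}/(4eD)$. The choice $D=\lceil\log N\rceil$ proves the lower bound for $S_N$.

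Now take $D=\lfloor(\log N)/3\rfloor$. For each $i\le D$, divide the $i$-th coordinate of $[0,1]^{\mathbb N}$ into $\lceil(D/i)^2\rceil$ equal parts, and pull the cells back by $\varphi$. This gives $M\le(2e^2)^D\le N$ sets of equal measure. Each has squared $\sigma_Y$-diameter at most
$$
\sum_{i\le D}D^{-2}+\sum_{i>D}i^{-2}\le2/D.
$$
Thus $q_N^2\le2/D$. Splitting each set into $\lfloor N/M\rfloor$ parts of equal measure gives at least $N/2$ strata, and (2) yields $S_N\le2/(ND)$.

Inverting the estimates for $R_N$ and $S_N$, we obtain
$$
N_R(\varepsilon)\asymp\frac{\varepsilon^{-2}}{\log^2(1/\varepsilon)},\qquad N_S(\varepsilon)\asymp\frac{\varepsilon^{-2}}{\log(1/\varepsilon)},\qquad0<\varepsilon\le1/2.
$$
The same orders hold for $Y/2$. Proposition 2, applied to $\sigma_{Y/2}$ with $\varepsilon=1/n$, now gives
$$
c\,n^2/\log n\le4n\log_2n+6n^2q_n(\sigma_{Y/2})^2
$$
with an absolute constant $c>0$. This proves the remaining lower bound for $q_n$. ∎
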